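# Polylogarithmic Bayesian Regret in Unknown Zero-sum Stochastic Games with an Arbitrary Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time learning algorithm for average-reward zero-sum stochastic games whose Bayesian regret is $O(\log^7 T)$ for every prior with a bounded density, provided there are at least five states. The guarantee extends to arbitrary priors after a random perturbation of size $\sigma$. It needs no gap or mixing assumption, and its constant is polynomial in $1/\sigma$, the number of states $S$, the number of joint actions $A$ and the bias span $H$. The opponent may follow any history-dependent strategy and may know the true game. The previous best bound for these priors was the $\tilde O(HS\sqrt{AT})$ bound of Jafarnia-Jahromi, Jain and Nayyar (2024). Our algorithm does not use the prior, and it retains that bound for all priors. We also show that $\Omega(\log^2 T)$ is unavoidable.

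## 1 INTRODUCTION

An agent plays a zero-sum stochastic game (SG) with unknown transitions for $T$ steps, without resets. It has no control over its opponent, and it wants to earn the value of the game at every step. Jafarnia-Jahromi et al. (2024) draw the transition kernel from a prior and bound the Bayesian regret of posterior sampling (PSRL-ZSG) by $\tilde O(HS\sqrt{AT})$.

The rate $\sqrt T$ matches the lower bound of Jaksch et al. (2010). That lower bound, however, uses a finitely supported prior tuned to $T$. It does not apply to a fixed uniform or Dirichlet prior.

We show that for such priors the optimal Bayesian regret is polylogarithmic. Our algorithm, *Corrected Optimism for Zero-sum Stochastic Games* (CO-ZSG), computes an optimistic policy and then corrects it slightly in response to the opponent's actions. Its Bayesian regret is $\tilde O(HS\sqrt{AT})$ for every prior and $O(\log^7T)$ for smooth priors.

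### Related Literature

**Stochastic games.** Wei et al. (2017) introduced this online problem. They obtained regret $\tilde O(T^{2/3})$ under a finite diameter and $\tilde O(\sqrt T)$ under ergodicity. To our knowledge, the PSRL-ZSG bound is still the best published Bayesian guarantee for it. Later work gives square-root regret in episodic games with unobserved opponent actions (Appel and Kosoy, 2025; Liu et al., 2026) and studies posterior sampling in episodic games (Yueh et al., 2026). For episodic Markov decision processes (MDPs), posterior sampling attains the minimax square-root rate to leading order (Goo and Hong, 2026).

**Logarithmic regret.** Lai (1987) showed that the Bayesian regret of bandits with regular priors has order $\log^2T$, and Atsidakou et al. (2023) gave finite-time bounds. In matrix games, Maiti et al. (2023) showed that optimism alone can incur $\Omega(\sqrt T)$ regret on a fixed instance. They obtained instance-dependent polylogarithmic regret by adjusting an estimated equilibrium to the opponent's play. Zhang (2026) extended this to all matrix games with bandit feedback, using conservative adjustments whose surplus reward pays for estimation errors.

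Our algorithm builds on these two ideas. Instance-dependent bounds do not by themselves yield a Bayesian bound, since their constants need not be integrable.

**Smoothed analysis.** Condition numbers of perturbed games have been studied for matrix games (Anagnostides and Sandholm, 2024) and deterministic mean-payoff games (Loff and Skomra, 2024). We follow Spielman and Teng (2003) and Anagnostides and Sandholm in using the equilibrium as a coordinate. We follow Dadush and Huiberts (2018) in using log-Lipschitz densities. Our payoff matrices are harder to handle because they depend on the random kernel through a fixed-point equation.

**Comparison with PSRL-ZSG (Jafarnia-Jahromi et al., 2024).**

- For smooth priors, the dependence on the horizon improves from $\sqrt T$ to $\log^7T$. For other priors we recover their order.
- Their opponent sees only the history. Ours may also know the kernel, and the finite-diameter assumption is not needed.
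- PSRL-ZSG samples an exact posterior and solves an SG exactly. CO-ZSG only solves linear programs, but it takes $H$ and $T$ as inputs.

The main difficulty is that the opponent can withhold actions, so parts of the kernel may never be learned. We show that in each phase of play, either this ignorance makes optimism profitable, or the next optimistic policy is close to the true equilibrium.

## 2 PRELIMINARIES

The game has a state space $\mathcal S$ of size $S\ge2$ and a joint action space $\mathcal A^1\times\mathcal A^2$ of size $A$. We write $x=(s,a,b)$ for a state and a pair of actions. The reward $r(x)\in[-1,0]$ is known, and the kernel $\theta_*(\cdot|x)$ is unknown. At time $t$ the agent and the opponent simultaneously choose $a_t$ and $b_t$. Both actions are then revealed, the agent receives $r(x_t)$, and $s_{t+1}\sim\theta_*(\cdot|x_t)$.

For $v\in\mathbb R^{\mathcal S}$, let $\operatorname{sp}(v)=\max v-\min v$ and $\theta v(x)=\sum_{s'}\theta(s'|x)v(s')$. For a function $F$ of $x$, let $F(s)$ be the matrix $F(s,\cdot,\cdot)$, and let $\operatorname{val}F$ map $s$ to the value of this matrix game. For any real vector $p$, let $F(s,p,b)=\sum_ap_aF(s,a,b)$. Inequalities between vectors or matrices are entrywise. The letter $C$ denotes absolute constants.

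Fix a known $H\ge1$. Let $\Omega$ be the set of kernels for which the Bellman equation
$$J(\theta)+v_\theta=\operatorname{val}Q_\theta,\qquad Q_\theta:=r+\theta v_\theta,\tag{1}$$
has a solution with $\operatorname{sp}(v_\theta)\le H$. Then $J(\theta)\in[-1,0]$ is the value of the game. The prior $\mu_1$ is supported on $\Omega$, which contains the class considered by Jafarnia-Jahromi et al. (2024).

**Regret.** Define
$$R_T(\theta)=\sup_{\pi^2}\mathbb E_\theta\sum_{t=1}^T\big(J(\theta)-r(x_t)\big),\qquad \mathrm{BR}_T=\int R_T(\theta)\,\mu_1(d\theta),$$
where $\pi^2$ ranges over the opponent's history-dependent randomized policies. The supremum is inside the integral, so $\mathrm{BR}_T$ is at least the regret defined by Jafarnia-Jahromi et al.

**Smooth priors.** Let $U$ be a random kernel whose rows are independent and uniform on the simplex.

**Assumption 2.1 (Smoothness).** There are $\phi\ge1$, $\sigma\in(0,1]$ and a random kernel $\theta^0$, independent of $U$, such that as measures
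$$\mu_1\le\phi\cdot\operatorname{Law}\big((1-\sigma)\theta^0+\sigma U\big).$$

Taking $\sigma=1$ covers every prior with a bounded density, with arbitrary correlations between rows. This includes Dirichlet priors with parameters at least one, conditioned on $\Omega$. Taking $\sigma<1$ covers any prior that is perturbed by $U$ and then conditioned on $\Omega$, with $\phi=1/\mathbb P(\Omega)$.

Our bound also involves the known constant $\rho=\operatorname{sp}(\operatorname{val}r)$. If $\rho=0$, then $v=0$ solves (1) for every kernel, and playing maximin in $r(s)$ incurs no regret. We therefore assume $\rho>0$. Equation (1) gives $|J(\theta)-\operatorname{val}r(s)|\le\operatorname{sp}(v_\theta)$ for every $s$, so
$$\operatorname{sp}(v_\theta)\ge\rho/2.\tag{2}$$

Finally, let $M(\theta)\in[1,\infty]$ be the largest expected time to reach one state from another, over all pairs of deterministic stationary policies.

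## 3 CORRECTED OPTIMISM FOR STOCHASTIC GAMES

Let $\ell=\log(4SAT)$ and $n=\lfloor\log_2T\rfloor$. Phase $j\in\{0,\dots,n\}$ consists of the times $t\le T$ with $2^j\le t<2^{j+1}$. Its parameters are
$$\lambda_j=3(n-j)+1,\qquad \eta_j=\lambda_jHS\sqrt{A\ell/2^j},\qquad \epsilon_j=700\eta_j.$$

Phases are divided into episodes by the doubling rule of Jaksch et al. (2010). Let $N_k(x)$ and $\hat\theta_k$ be the visit counts and the empirical kernel at the start of episode $k$. Unvisited rows are set to be uniform. The episode ends when the phase ends or when the count of some $x$ reaches $\max\{1,2N_k(x)\}$.

**Planning.** For an episode $k$ in phase $j$, define
$$\beta_k(x)=H\min\Big\{2,\sqrt{6S\ell/N_k(x)}\Big\},\qquad \mathcal T_kv=\operatorname{val}(r+\hat\theta_kv+\lambda_j\beta_k),$$
$$\mathcal V_k(g)=\{v:\operatorname{sp}(v)\le2H,\ g+v\le\mathcal T_kv\},\qquad \bar J_k=\max\{g:\mathcal V_k(g)\neq\emptyset\}.$$
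The agent finds $J_k\ge\bar J_k-\eta_j$ and $v_k\in\mathcal V_k(J_k)$ with $\min v_k=0$. It takes $\pi_k(s)$ to be a maximin strategy of $(r+\hat\theta_kv_k+\lambda_j\beta_k)(s)$. It also finds a number $d_k\le4H$ such that
$$D_k(J_k-\epsilon_j)\le d_k\le D_k(J_k-2\epsilon_j),\qquad D_k(g):=\max_{v\in\mathcal V_k(g)}\operatorname{sp}(v-v_k).\tag{3}$$

**Correction.** After observing $b_t$, the agent forms the convex loss
$$f_t(p)=(r+\hat\theta_kv_k)\big(s_t,\pi_k(s_t)-p,b_t\big)+\psi_t(p),$$
$$\psi_t(p)=\sum_a|p_a-\pi_k(a|s_t)|\,\big(d_k+\beta_k(s_t,a,b_t)\big).$$
This is a pessimistic estimate of the cost of playing $p$ in place of $\pi_k(s_t)$. Its subgradients have sup norm at most $8H$.

In each episode, each state $s$ has its own *corrector*, which plays in $\mathcal P=\{p\in\Delta_{\mathcal A^1}:p\ge\pi_k(s)/2\}$. The corrector is the coin-betting method of Orabona and Pál (2016), combined with the constraint reduction of Cutkosky and Orabona (2018). At its $m$th call it sets
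$$u_{m,a}=\frac{\sum_{i<m}c_{i,a}}{m}\Big(\frac1{SA}+\sum_{i<m}c_{i,a}u_{i,a}\Big),\qquad w_m=\pi_k(s)+u_m,$$
and outputs a point $p_t\in\mathcal P$ nearest to $w_m$ in $\ell_1$. It then sets $c_m=-\frac12\big(\frac{\gamma}{8H}+\gamma'\big)$. Here $\gamma\in\partial f_t(p_t)$, and $\gamma'$ is a subgradient at $w_m$ of the $\ell_1$ distance to $\mathcal P$.

> **Algorithm 1: CO-ZSG**
>
> **Input:** $H,T$. For episodes $k=1,2,\dots$:
>
> 1. Compute $J_k,v_k,\pi_k,d_k$, and restart all correctors.
> 2. Until the episode ends, obtain $p_t$ from the corrector of $s_t$, play $a_t\sim p_t$, observe $b_t$ and $s_{t+1}$, and update that corrector with $f_t$.

**Theorem 3.1.** *Algorithm 1 uses $\operatorname{poly}(S,A,T)$ arithmetic operations and linear programs of size $\operatorname{poly}(A)$. It has the following guarantees.*

*(a) For every prior on $\Omega$, $\ \mathrm{BR}_T\le CHS\sqrt{AT\log(4SAT)}$.*

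*(b) If $S\ge5$ and Assumption 2.1 holds, then*
$$\mathrm{BR}_T\le C\phi\Big(\frac{HSA}{\sigma\rho}\Big)^{24}\log^7(4SAT).$$

*(c) For any $S\geq2$, if Assumption 2.1 holds and $M(\theta_*)\le\bar M$ almost surely, then the bound in (b) holds with an extra factor $\bar M^2$.*

We have not tried to optimize the exponents. The power of the logarithm cannot be less than two.

**Proposition 3.2.** *For every $S\ge2$ there is a game with $A=H=2$, $\rho=1$ and a prior satisfying Assumption 2.1 with $\phi=1$ and $\sigma=1/2$, on which every algorithm has $\mathrm{BR}_T=\Omega(\log^2T)$.*

## 4 ANALYSIS

We first bound $R_T(\theta)$ by the *first power* of a condition number. We then show that this condition number has a tail of order $(\log u)/u$.

Let $(p^*,q^*)$ be an equilibrium of a matrix $Q$, with value $V$ and supports $I$ and $K$. Its slacks are $y_b=(p^{*\top}Q)_b-V$ and $z_a=V-(Qq^*)_a$. With $a_0=\max I$ and $b_0=\max K$, let
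$$G_{ab}=Q_{ab}-Q_{ab_0}-Q_{a_0b}+Q_{a_0b_0},$$
and let $W$ be the submatrix of $G$ on $(I\setminus\{a_0\})\times(K\setminus\{b_0\})$. Call the equilibrium *regular* if $|I|=|K|$, the matrix $W$ is invertible or empty, and all slacks outside the supports are positive. In that case define
$$\alpha_1=\min\{p^*_a,\,y_b:a\in I,\,b\notin K\},\qquad \alpha_2=\min\{q^*_b,\,z_a:b\in K,\,a\notin I\},$$
$$\alpha_3=\Big(1+\sum_{a,b}|(W^{-1})_{ba}|\Big)^{-1},\qquad \kappa(Q)=\frac8{\alpha_1\alpha_2\alpha_3}.$$

Lemma 4.5(a), applied after rescaling, shows that a regular equilibrium is the only equilibrium. If there is no regular equilibrium, set $\kappa(Q)=\infty$. Each set $\{\kappa\le u\}$ is closed. Indeed, every $\alpha_i$ lies in $[8/u,1]$ on this set, so regularity passes to limits along subsequences with fixed supports.

If $\theta\in\Omega$ and $M(\theta)<\infty$, Lemma 4.3 shows that $v_\theta$ is unique up to a constant. We then put $\kappa_s(\theta)=\kappa(Q_\theta(s)/2H)$ and $\kappa(\theta)=\max_s\kappa_s(\theta)$.

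### 4.1 Proof of Theorem 3.1

Fix $\theta_*\in\Omega$ and an opponent. Write $J_*,v_*,Q_*,M,\kappa$ for the quantities associated with $\theta_*$, and let $\pi_*(s)$ be maximin for $Q_*(s)$. In sums over $t$, the index $k$ denotes the episode containing $t$. Let $\mathcal E$ be the event that the following inequalities hold for all episodes and phases:
$$|(\hat\theta_k-\theta_*)v|\le\beta_k\quad\text{whenever }\operatorname{sp}(v)\le2H,\tag{4}$$
$$\sum_{t\in\text{phase }j}\big[\beta_k(s_t,p_t,b_t)-\beta_k(x_t)\big]\le2H\sqrt{2^j\ell},\tag{5}$$
$$\sum_{t\in\text{phase }j}\big[(v_*-v_k)(s_{t+1})-\theta_*(v_*-v_k)(s_t,p_t,b_t)\big]\le3H\sqrt{2^j\ell}.\tag{6}$$

An empirical distribution of $N$ samples has $\ell_1$ error above $\varepsilon$ with probability at most $2^Se^{-N\varepsilon^2/2}$ (Weissman et al., 2003). So (4) fails for a given row and count with probability at most $e^{-2\ell}$. By the Azuma–Hoeffding inequality, the same bound applies to each instance of (5) and (6). Hence $\mathbb P(\mathcal E^c)\le1/T$.

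Define
$$Y_t=J_*+v_*(s_t)-Q_*(s_t,p_t,b_t),\qquad X_j=\sum_{t\in\text{phase }j}Y_t.$$
The terms in $v_*$ telescope in expectation and $|Y_t|\le2H$. Therefore
$$\mathbb E\sum_{t=1}^T\big(J_*-r(x_t)\big)\le3H+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j=0}^nX_j\Big].\tag{7}$$

Lemmas 4.1–4.6 bound the sum in (7) on $\mathcal E$. Lemmas 4.7–4.9 integrate the result over the prior, and Lemma 4.10 treats the computation.

**Lemma 4.1.** *If the corrector of state $s$ is called $m$ times in episode $k$, then for every $p\in\mathcal P$ its calls satisfy*
$$\sum_t\big(f_t(p_t)-f_t(p)\big)\le16H\Big(\frac1S+\|p-\pi_k(s)\|_1\sqrt{3m\ell}\Big).$$
*Moreover, on $\mathcal E$, if $\operatorname{sp}(v-v_k)\le d_k$, then every distribution $p$ satisfies*
$$f_t(p)-2\psi_t(p)\le(r+\theta_*v)\big(s_t,\pi_k(s_t)-p,b_t\big)\le f_t(p).\tag{8}$$

*Proof.* At the $i$th call, convexity gives
$$f_t(p_t)-f_t(p)\le\langle\gamma,w_i-p\rangle+8H\|w_i-p_t\|_1\le16H\langle c_i,\,p-\pi_k(s)-u_i\rangle.$$
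For scalars $|c_i|\le1$ and initial wealth $\varepsilon$, Corollary 5 of Orabona and Pál (2016) states that these bets satisfy
$$\sum_{i\le m}c_i(u-u_i)\le\varepsilon+|u|\sqrt{m\log(1+24m^2u^2/\varepsilon^2)}\qquad\text{for all }u\in\mathbb R.$$
Applying this to each coordinate with $\varepsilon=1/(SA)$ proves the first claim.

For (8), note that by (4), $\theta_*v$ differs from $\hat\theta_kv_k$ by a constant plus an error of size at most $d_k+\beta_k$. The constant cancels because the entries of $\pi_k(s_t)-p$ sum to zero. ∎

**Lemma 4.2.** *On $\mathcal E$, we have $\bar J_k\ge J_*$ for every $k$, and*
$$X_j\le85\cdot2^j\eta_j-\sum_{t\in\text{phase }j}(\bar J_k-J_*).$$

*Proof.* By (4), $v_*\in\mathcal V_k(J_*)$, which proves the first claim.

Each $x$ ends at most $n+1$ episodes, so there are at most $(SA+1)(n+1)\le3SA\ell$ episodes in total. Phase $j$ contains at most $\min\{2^j,3SA\ell\}\le\sqrt{3SA\ell2^j}$ of them.

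At the $i$th visit to $x$ we have $\beta_k(x)\le H\sqrt{12S\ell/i}$. Summing over visits and using Cauchy–Schwarz and (5) gives
$$\sum_{t\in\text{phase }j}\beta_k(s_t,p_t,b_t)\le12HS\sqrt{A\ell2^j}=12\cdot2^j\eta_j/\lambda_j.\tag{9}$$

Now write
$$\begin{aligned}Y_t={}&(J_*-J_k)+\big[J_k+v_k(s_t)-(r+\theta_*v_k)(s_t,p_t,b_t)\big]\\&+\big[(v_*-v_k)(s_t)-\theta_*(v_*-v_k)(s_t,p_t,b_t)\big].\end{aligned}$$
The first term is at most $\eta_j-(\bar J_k-J_*)$. By the choice of $\pi_k$, (4), (8) and $\pi_k(s_t)\le2p_t$, the second term is at most
$$(\lambda_j+1)\beta_k(s_t,\pi_k(s_t),b_t)+f_t(p_t)\le4\lambda_j\beta_k(s_t,p_t,b_t)+f_t(p_t).$$
Since $f_t(\pi_k(s_t))=0$, Lemma 4.1 bounds $\sum_t f_t(p_t)$ by $16H$ per episode. By (6), the third terms sum to at most $3H\sqrt{2^j\ell}$ plus $3H$ per episode. The total cost of $19H$ per episode is at most $33\cdot2^j\eta_j$. The coefficients of $2^j\eta_j$ thus add up to $1+48+3+33=85$. ∎

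**Lemma 4.3.** *Suppose $M<\infty$ and let $\tilde r$ be any reward function. If*
$$g+v\le\operatorname{val}(\tilde r+\theta_*v)\quad\text{and}\quad g'+v'\ge\operatorname{val}(\tilde r+\theta_*v'),$$
*then $g\le g'$ and $\operatorname{sp}(v'-v)\le M(g'-g)$.*

*Proof.* Let $w=v'-v$. Subtracting the two inequalities gives
$$g'-g+w(s)\ge\min_{a,b}\theta_*w(s,a,b).$$
At a minimizer of $w$ this shows $g'\ge g$. Under the minimizing joint actions, $w(s_t)-t(g'-g)$ is a supermartingale. Starting it at $s$ and stopping it at $s'$ gives $w(s')-w(s)\le M(g'-g)$. ∎

Call a phase $j<n$ *rich* if $\bar J_k>J_*+\epsilon_{j+1}$ in every one of its episodes. The last phase is never rich.

**Lemma 4.4.** *Suppose $\mathcal E$ holds, $j\ge1$, phase $j-1$ is not rich, and $2M\epsilon_j\le H$. Then every episode $k$ of phase $j$ satisfies*
$$\operatorname{sp}(v_*-v_k)\le d_k\le6M\epsilon_j,\qquad \operatorname{val}\big(Q_*+(\lambda_j+2)\beta_k\big)\le\operatorname{val}Q_*+2M\epsilon_j.$$

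*Proof.* Write $\epsilon=\epsilon_j$, and let $r^\tau=r+\tau(\lambda_j+2)\beta_k$ for $\tau\in[0,1]$. Some episode $k'$ of phase $j-1$ has $\bar J_{k'}\le J_*+\epsilon$. Since $\beta_k\le\beta_{k'}$ and $\lambda_{j-1}=\lambda_j+3$, (4) gives
$$\mathcal T_kv\le\operatorname{val}(r^1+\theta_*v)\le\mathcal T_{k'}v\qquad\text{whenever }\operatorname{sp}(v)\le2H.\tag{10}$$
Thus $J_*-\epsilon\le J_k\le\bar J_{k'}\le J_*+\epsilon$. In particular $v_*\in\mathcal V_k(J_k-\epsilon)$, and (3) gives $\operatorname{sp}(v_*-v_k)\le d_k$.

When every pair of deterministic stationary policies induces an irreducible chain, the Bellman equation has a solution for every reward function (Hoffman and Karp, 1966). Let $(J^\tau,v^\tau)$ solve it for $r^\tau$ and $\theta_*$. By Lemma 4.3, $|J^\tau-J^{\tau'}|\le\|r^\tau-r^{\tau'}\|_\infty$ and
$$\operatorname{sp}(v^\tau-v_*)\le M(J^\tau-J_*).$$

If $J^1>J_*+\epsilon$, continuity gives a $\tau$ with $J^\tau-J_*\in(\epsilon,2\epsilon]$. Then $\operatorname{sp}(v^\tau)\le2H$, so (10) gives $v^\tau\in\mathcal V_{k'}(J^\tau)$. This contradicts $\bar J_{k'}\le J_*+\epsilon$. Hence $J^1\le J_*+\epsilon$ and $\operatorname{sp}(v^1-v_*)\le M\epsilon$. Replacing $v^1$ by $v_*$ in its Bellman equation now yields
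$$\operatorname{val}(r^1+\theta_*v_*)\le J_*+v_*+(M+1)\epsilon,$$
which proves the second claim.

Finally, (10) and Lemma 4.3 give $\operatorname{sp}(v^1-v_k)\le2M\epsilon$. They also give $\operatorname{sp}(v^1-v)\le4M\epsilon$ for every $v\in\mathcal V_k(J_k-2\epsilon)$. By (3), $d_k\le6M\epsilon$. ∎

In the next lemma, the entries of $\xi$ need not be small. This is what allows some actions to remain unexplored.

**Lemma 4.5.** *Suppose the entries of $Q$ lie in an interval of length one, and $Q$ has a regular equilibrium $(p^*,q^*)$. Let $\kappa\ge8/(\alpha_1\alpha_2\alpha_3)$.*

*(a) All mixed strategies $p$ and $q$ satisfy*
$$\|q-q^*\|_1\le\kappa\alpha_2\sum_ap_a^*\big((Qq)_a-V\big)_+,\qquad \|p-p^*\|_1\le\kappa\alpha_1\sum_bq^*_b\big(V-(p^\top Q)_b\big)_+.$$

*(b) Let $\Lambda\ge1$, $\delta>0$ and $\zeta=\kappa\delta\le1/(100\Lambda)$. Suppose the matrices $\xi\ge0$ and $Q^+$ satisfy*
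$$\operatorname{val}\big(Q+(\Lambda+1)\xi\big)\le V+\delta,\qquad Q-\delta\le Q^+\le Q+\Lambda\xi+\delta.$$
*Then every maximin strategy $p^+$ of $Q^+$ satisfies $|p^+_a-p^*_a|\le8\Lambda\zeta\,p^*_a$ for all $a$.*

*Proof.* (a) Let $u=Qq-V\mathbf 1$ and $\nu=\sum_ap_a^*(u_a)_+$. Since $p^{*\top}u=\sum_by_bq_b$, we have $\sum_ap^*_a|u_a|+\sum_by_bq_b=2\nu$. Hence
$$\sum_{a\in I}|u_a|+\sum_{b\notin K}q_b\le2\nu/\alpha_1.$$
For $a\in I$ we have $u_a-u_{a_0}=\sum_bG_{ab}(q_b-q_b^*)$, and $|G_{ab}|\le2$. So every entry of $W(q-q^*)_{K\setminus\{b_0\}}$ has size at most $4\nu/\alpha_1$. It follows that
$$\|q-q^*\|_1\le2\sum_{b\ne b_0}|q_b-q^*_b|\le\frac{8\nu}{\alpha_1\alpha_3}\le\kappa\alpha_2\nu.$$
The second inequality is the first one applied to $-Q^\top$.

(b) Note that $\delta\le\zeta\min\{\alpha_1,\alpha_2\}$. Let $q^+$ be minimax for $Q^+$, whose value lies in $[V-\delta,V+2\delta]$. Let $q'$ be minimax for $Q+(\Lambda+1)\xi$. Then $Qq'\le V+\delta$ and $Qq^+\le V+3\delta$, so (a) gives
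$$\|q'-q^*\|_1\le\zeta\alpha_2,\qquad\|q^+-q^*\|_1\le3\zeta\alpha_2.\tag{11}$$
In particular, $q'\ge(1-\zeta)q^*$.

We have $p^{+\top}(Q+\Lambda\xi)\ge V-2\delta$ and $p^{+\top}(Q+(\Lambda+1)\xi)q'\le V+\delta$. Thus $p^{+\top}\xi q'\le3\delta$, and so $p^{+\top}\xi q^*\le6\delta$. Part (a) now gives
$$\|p^+-p^*\|_1\le\kappa\alpha_1(2\delta+6\Lambda\delta)\le8\Lambda\zeta\alpha_1.$$
This proves the claim for $a\in I$. It remains to show that $p_a^+=0$ for $a\notin I$.

For $b\notin K$,
$$(p^{+\top}Q^+)_b\ge V+y_b-0.08\alpha_1-\delta>V+2\delta.$$
So $q^+$ is supported on $K$, and (11) gives $q^+\le\frac{1+3\zeta}{1-\zeta}q'$. For $a\notin I$, (11) also gives
$$(\Lambda+1)(\xi q')_a\le V+\delta-(Qq')_a\le(1+2\zeta)z_a.$$
Hence $(\Lambda+1)(\xi q^+)_a\le(1+7\zeta)z_a$. Since $1/(\Lambda+1)>12\zeta$,
$$(Q^+q^+)_a\le V-(1-3\zeta)z_a+\frac{\Lambda(1+7\zeta)}{\Lambda+1}z_a+\zeta z_a<V-\zeta z_a\le V-\delta.$$
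Row $a$ is therefore not a best response to $q^+$, and $p^+_a=0$. ∎

**Lemma 4.6.** *Every $\theta_*\in\Omega$ satisfies $R_T(\theta_*)\le CHS\sqrt{AT\ell}$. If $M$ and $\kappa$ are finite, then also*
$$R_T(\theta_*)\le C\kappa M^2HS^2A\ell^5.$$

*Proof.* The first bound follows from (7) and Lemma 4.2, because
$$\sum_j\lambda_j2^{j/2}\le\sqrt T\sum_{i\ge0}(3i+1)2^{-i/2}\le C\sqrt T.$$

For the second bound, work on $\mathcal E$. Put $Z=\kappa M^2HS^2A\ell^4$ and $B_j=85\cdot2^j\eta_j$. Lemma 4.2 gives $X_j\le B_j$ for all $j$, and $B_0\le CZ$. If phase $j$ is rich, then since $\eta_j\le6\eta_{j+1}$,
$$X_j\le(510-700)\,2^j\eta_{j+1}\le-B_{j+1}.\tag{12}$$

We claim that $X_j\le CZ$ whenever $j\ge1$ and phase $j-1$ is not rich. Let $\Lambda=\lambda_j+1$, $\delta=3M\epsilon_j/H$ and $\chi=\Lambda\kappa\delta$. Since $\lambda_j\le C\ell$,
$$\chi\le C\kappa M\ell^{5/2}S\sqrt{A/2^j},\qquad \chi M2^j\eta_j\le CZ.\tag{13}$$
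If $\chi>1/100$, the claim follows from $X_j\le B_j$ and (13).

Otherwise $2M\epsilon_j\le H$, so Lemma 4.4 applies. Together with (4), it verifies the hypotheses of Lemma 4.5(b) at every state $s$, for
$$Q=\frac{Q_*(s)}{2H},\qquad \xi=\frac{\beta_k(s)}{2H},\qquad Q^+=\frac{(r+\hat\theta_kv_k+\lambda_j\beta_k)(s)-v_k(s)+v_*(s)}{2H}.$$
We obtain $|\pi_k-\pi_*|\le8\chi\pi_*$. In particular, $\pi_*(s)\in\mathcal P$ and $\pi_*(s_t)\le4p_t$.

Since $\pi_*$ is maximin, two applications of (8) with $v=v_*$ give
$$Y_t\le Q_*\big(s_t,\pi_*(s_t)-p_t,b_t\big)\le f_t(p_t)-f_t(\pi_*(s_t))+2\psi_t(\pi_*(s_t)).$$
Here $\psi_t(\pi_*(s_t))\le8\chi\big(d_k+4\beta_k(s_t,p_t,b_t)\big)$. By Lemma 4.4 and (9), these penalties sum to at most $C\chi M2^j\eta_j$.

The phase uses at most $3S^2A\ell$ correctors, with at most $2^j$ calls in total. By Lemma 4.1 and Cauchy–Schwarz, the remaining terms sum to at most
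$$CHSA\ell+C\chi HS\ell\sqrt{A2^j}.$$
Both contributions are at most $CZ$ by (13). This proves the claim.

Combining the cases, every phase satisfies
$$X_j\le CZ+B_j\mathbf 1\{j-1\text{ is rich}\}-B_{j+1}\mathbf 1\{j\text{ is rich}\}.$$
The indicator terms cancel when summed over $j$, and (7) completes the proof. ∎

**Remark.** Lemma 4.6 proves Theorem 3.1(a). The first power of $\kappa$ is essential for part (b). Given a tail of order $1/u$, a bound of the form $\min\{\sqrt T,\kappa^c\}$ with $c>1$ would integrate to a positive power of $T$.

Call a positive function $f$ *$L$-log-Lipschitz* if $\log f$ is $L$-Lipschitz in the sup norm. Such a probability density on an interval of length at least $1/L$ is bounded by $eL$.

**Lemma 4.7.** *Let $Q$ be a random matrix with $A$ entries and an $L$-log-Lipschitz density on $\mathbb R^A$, where $L\ge A$. For every interval $\mathcal I$ and every $u\ge1$,*
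$$\mathbb P\big(\operatorname{val}Q\in\mathcal I,\ \max Q-\min Q\le1,\ \kappa(Q)>u\big)\le CA^7L^5|\mathcal I|\,\frac{\log(eu)}u.$$

*Proof.* Every matrix game has an equilibrium with positive slacks outside its supports (Goldman and Tucker, 1956). If $|I|>|K|$, then $[Q_{I'K}\ \mathbf 1]$ is singular for some $I'$ of size $|K|+1$. This is a null event. So are the symmetric event and the event that some $W$ is singular. Thus $Q$ almost surely has a regular equilibrium, which is unique. We condition on its supports $(I,K)$.

Such matrices are in bijection with tuples $(V,(p,y),(q,z),G)$ through
$$Q_{ab}=(\mathbf e_a-p)^\top G(\mathbf e_b-q)+V-z_a+y_b.\tag{14}$$
The four blocks range over a product set:

- $V$ is any real number.
- $p$ is a distribution with support $I$, and $y$ is zero on $K$ and positive elsewhere.
- $q$ is a distribution with support $K$, and $z$ is zero on $I$ and positive elsewhere.
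- $G$ vanishes on row $a_0$ and column $b_0$, and $\det W\ne0$.

To find the Jacobian, use as linear coordinates for $Q$ the free entries of $G$ together with
$$Q_{ab_0}-Q_{a_0b_0}=-(Gq)_a-z_a,\quad Q_{a_0b}-Q_{a_0b_0}=-(p^\top G)_b+y_b,\quad Q_{a_0b_0}=V+p^\top Gq.$$
The derivative is block triangular, and the blocks for $(q,z)$ and $(p,y)$ each have determinant $\pm\det W$. So the tuple has density proportional to $f(Q)(\det W)^2$, where $f$ is the density of $Q$.

We now bound each block conditionally on the other three. Let $\delta_1,\delta_2,\delta_3\in(0,1]$.

*The value.* The conditional density of $V$ is $L$-log-Lipschitz, so $V\in\mathcal I$ has probability at most $eL|\mathcal I|$.

*The strategies and slacks.* Suppose $\max|G_{ab}|\le2$. For $b\notin K$, the event $y_b\le\delta_1$ has probability at most $eL\delta_1$. If $a\in I$ and $p_a\le\delta_1<1$, then $p_a+p_{a'}\ge1/A$ for some other $a'\in I$. Fix this sum and all other coordinates. By (14), the density of $p_a$ is $8L$-log-Lipschitz on an interval of length at least $1/A$, so it is at most $8eL$. A union bound gives probability at most $CA^2L\delta_1$ for $\alpha_1\le\delta_1$. The same argument applies to $\alpha_2\le\delta_2$.

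*The matrix $G$.* If $\alpha_3\le\delta_3\le1/2$, then $|(W^{-1})_{ba}|\ge1/(2A\delta_3)$ for some $a,b$. Fix all coordinates except $w=W_{ab}$. If the cofactor $c$ of this entry is zero, then $(W^{-1})_{ba}=0$. Otherwise $\det W=c(w-w_0)$ and $(W^{-1})_{ba}=1/(w-w_0)$ for some $w_0$.

The density of $w$ is then proportional to $(w-w_0)^2$ times an $L$-log-Lipschitz function. Comparison with the interval $|w-w_0|\le1/L$ gives $\mathbb P(|w-w_0|\le t)\le e^2(Lt)^2$. So $\alpha_3\le\delta_3$ has probability at most $CA^3L^2\delta_3^2$.

Integrating out the blocks in this order gives
$$\mathbb P\big(V\in\mathcal I,\ \max|G_{ab}|\le2,\ \alpha_i\le\delta_i\text{ for }i=1,2,3\big)\le CA^7L^5|\mathcal I|\,\delta_1\delta_2\delta_3^2.$$
Finally, split $\alpha_1$ and $\alpha_3$ into dyadic ranges and use
$$\sum_{i,i'\ge0}2^{-i}4^{-i'}\min\{1,2^{i+i'+5}/u\}\le C\log(eu)/u.\qquad∎$$

In the next two lemmas, $\theta=(1-\sigma)\theta^0+\sigma U$ with $\theta^0$ fixed. We also fix a state $s$. Let $U_{-s}$ denote the rows of $U$ at the other states. For $x=(s,a,b)$, let $E_x=1-U(s|x)$. Put $B=4HS/(\sigma\rho)$ and $\Gamma=SA^{17}B^5$.

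**Lemma 4.8.** *For every $x_0=(s,a,b)$ and $\tau\in(0,1]$, almost surely*
$$\mathbb E\big[\mathbf 1\{\theta\in\Omega,\ E_{x_0}\le\tau\}\min\{\kappa_s(\theta),T\}\ \big|\ U_{-s}\big]\le C\Gamma\tau^{S-2}\ell^2.$$

*Proof.* We first treat a fixed vector $v$ with $\rho/2\le\operatorname{sp}(v)\le H$. The matrix $Q^v=(r+\theta v)(s)/2H$ has independent entries, which lie in an interval of length one.

Each entry is an affine function of a uniform point in a simplex of dimension $S-1$. By the Brunn–Minkowski inequality, its density is unimodal. The simplex contains the cones joining its largest section to the two extreme points, so this density is at most $S-1$ divided by the length of its support. That ratio is at most $B$.

The event $E_{x_0}\le\tau$ is a copy of the simplex scaled by $\tau$. On this event, entry $x_0$ therefore has a unimodal sub-probability density with mass $\tau^{S-1}$ and maximum at most $B\tau^{S-2}$.

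For each of these densities $f$, define
$$\bar f(w)=\int_0^{\sup f}\exp\big(-2AB\operatorname{dist}(w,\{f>c\})\big)\,dc.$$
Then $\bar f\ge f$, and $\bar f$ is $2AB$-log-Lipschitz. Since the level sets of $f$ are intervals, $\int\bar f=\int f+\sup f/(AB)$. The product of these $A$ functions is $2A^2B$-log-Lipschitz and has mass at most $e\tau^{S-2}$. Normalizing it and applying Lemma 4.7 gives
$$\mathbb P\big(E_{x_0}\le\tau,\ \operatorname{val}Q^v\in\mathcal I,\ \kappa(Q^v)>u\big)\le CA^{17}B^5\tau^{S-2}|\mathcal I|\frac{\log(eu)}u.\tag{15}$$

We next account for the dependence of $v_\theta$ on the rows at $s$. Fix $U_{-s}$ with positive entries, and normalize $v_\theta(s)=0$. Let $\theta,\theta'\in\Omega$ share these rows, with $J(\theta)\le J(\theta')$. By (1), $w=v_\theta-v_{\theta'}$ satisfies
$$w(y)\ge\min_{a,b}\theta w(y,a,b)\qquad\text{for all }y\ne s.$$
Each of these rows puts positive mass on $s$, where $w$ vanishes. So $w$ cannot have a negative minimum, and $v_\theta\ge v_{\theta'}$.

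The points $(-J(\theta),v_\theta)\in[0,1]\times[-H,H]^S$ are therefore totally ordered coordinatewise. For $h>0$, grouping them by their coordinate sum gives at most $3SH/h+1$ groups, each of $\ell_1$ diameter at most $h$. Choose a representative $(-J^i,v^i)$ of each group. By (2), inequality (15) applies to each $v^i$.

If $\theta$ is in group $i$, then $Q^{v^i}$ is within $h/2H$ of $Q_\theta(s)/2H$, and its value is within $h/H$ of $J^i/2H$. Since $\{\kappa>u\}$ is open,
$$\mathbf 1\{\theta\in\Omega,\ \kappa_s(\theta)>u\}\le\liminf_{h\to0}\sum_i\mathbf 1\Big\{\Big|\operatorname{val}Q^{v^i}-\frac{J^i}{2H}\Big|\le\frac hH,\ \kappa(Q^{v^i})>u\Big\}.$$
Fatou's lemma, along a sequence $h\to0$, and (15) give
$$\mathbb P\big(\theta\in\Omega,\ E_{x_0}\le\tau,\ \kappa_s(\theta)>u\mid U_{-s}\big)\le C\Gamma\tau^{S-2}\log(eu)/u.$$
Integrate this over $u\in[1,T]$. The range $u<1$ contributes at most $\tau^{S-1}$. ∎

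**Lemma 4.9.** *If $S\ge5$, then*
$$\mathbb E\big[\mathbf 1\{\theta\in\Omega\}\,M(\theta)^2\min\{\kappa_s(\theta),T\}\big]\le C\sigma^{-6}S^7A^6\Gamma\ell^2.$$

*Proof.* Let $m(y,y')=\min_{a,b}U(y'|y,a,b)$. For each $y\ne s$ and $y'\ne y$, choose distinct states $y_1,y_2\notin\{s,y,y'\}$. Define
$$\omega=\min_{y\ne s,\ y'\ne y}\max\big\{m(y,y'),\ m(y,y_1)m(y_1,y'),\ m(y,y_2)m(y_2,y')\big\}.$$
This depends only on $U_{-s}$. Under any actions, the chain leaves $s$ in one step with probability at least $\sigma\min_xE_x$. From any other state it reaches a given target within two steps with probability at least $\sigma^2\omega$. Thus $M\le3/(\sigma^3\omega\min_xE_x)$, and
$$M^2\le\frac9{\sigma^6\omega^2}\sum_{x=(s,a,b)}\ \sum_{i\ge0}4^{i+1}\mathbf 1\{E_x\le2^{-i}\}.$$
Apply Lemma 4.8 to each term. Since $\sum_i4^i2^{-i(S-2)}\le2$, the expectation in the statement is at most $C\sigma^{-6}A\Gamma\ell^2\,\mathbb E[\omega^{-2}]$.

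A maximum of three numbers is at least their geometric mean. So $\omega^{-2}$ is at most a sum of $S^2A^5$ terms, each a product of five distinct entries of $U$ raised to the power $-2/3$. At most three of these entries share a row, so their joint density is at most $S^5$. Each term therefore has mean at most $(3S)^5$, and $\mathbb E[\omega^{-2}]\le CS^7A^5$. ∎

We can now integrate over the prior. Under Assumption 2.1 the kernel is almost surely positive, so $M<\infty$. The two bounds of Lemma 4.6 together imply
$$R_T(\theta)\le CHS^2A\ell^5\,M(\theta)^2\sum_s\min\{\kappa_s(\theta),T\}.$$
The right side is nonnegative. Assumption 2.1 and Lemma 4.9, averaged over $\theta^0$, therefore give
$$\mathrm{BR}_T\le C\phi\,H^6S^{16}A^{24}\sigma^{-11}\rho^{-5}\ell^7.$$
This proves part (b). For part (c), bound $M$ by $\bar M$ and use Lemma 4.8 with $\tau=1$.

Only the computational claim remains. It uses span truncation, as in Fruit et al. (2018).

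**Lemma 4.10.** *The quantities $J_k,v_k,\pi_k,d_k$ can be computed by solving $\operatorname{poly}(S,T)$ matrix games.*

*Proof.* Given $g$, a step $h>0$ and a state $s$, start from $u(s)=0$ and $u(y)=2H$ for $y\ne s$. While $u(s)=0$ and some state $y$ has $\mathcal T_ku(y)<g-h+u(y)$, lower $u(y)$ by $h$ and then replace $u$ by $\min\{u,\min u+2H\}$. This stops within $O(1+SH/h)$ rounds.

Throughout, $u$ dominates every $v\in\mathcal V_k(g)$ with $v(s)=0$. Indeed, $v(y)\le\mathcal T_ku(y)-g<u(y)-h$ at the lowered coordinate, and $v\le\min v+2H$. So the procedure either ends with $u(s)<0$, which shows that $\mathcal V_k(g)$ is empty, or it returns $u^s\in\mathcal V_k(g-h)$ dominating all such $v$.

We have $\bar J_k\in[-1,2H\lambda_j]$. Run the procedure with $h=\eta_j/2$ for $g=-1,-1+h,\dots$ in this interval. The largest successful $g$ gives $J_k=g-h$ and, after a shift, $v_k$.

Next run it for every $s$ with $g=J_k-\epsilon_j$ and $h=\epsilon_j$, and set $d_k=\max_s\operatorname{sp}(u^s-v_k)$. The upper bound in (3) holds because $u^s\in\mathcal V_k(J_k-2\epsilon_j)$. The lower bound holds because $v(y)-v(s)\le u^s(y)-u^s(s)$ for all $v\in\mathcal V_k(g)$. Since $H\lambda_j/\eta_j\le\sqrt T$, the total work is polynomial. ∎

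### 4.2 Proof of Proposition 3.2

Following Lai (1987), we integrate a two-point lower bound over the gap. In this proof, $c$ and $C$ may depend on $S$.

Give the agent two actions and the opponent one. Let $r(s,a)=-\mathbf 1\{s=1\}$, and draw $\theta(s'|x)=\frac1{2S}+\frac12U(s'|x)$. Equation (1) gives $\operatorname{sp}(v_\theta)\le1+\operatorname{sp}(v_\theta)/2$, so $H=2$ is valid. Therefore $R_T(\theta)+2$ is at least the expected sum of the nonnegative gaps $J(\theta)+v_\theta(s_t)-Q_\theta(x_t)$.

Let $P_1$ and $P_2$ be the two rows at state 1, and fix all rows except $P_2$. Let $(J^0,v^0)$ solve the MDP with action 2 removed at state 1. Then $1/2\le\operatorname{sp}(v^0)\le2$. Suppose $d=(P_1-P_2)v^0>0$. Obtain $\theta'$ by reflecting $P_2$ in the hyperplane $\{d=0\}$, within the affine hull of the simplex.

With probability at least $c$, the support of $P_2$ contains a ball of radius $c$ around $P_1$. On that ball the reflection preserves the prior and moves $P_2$ by at most $Cd$. Also, restricted to that ball, $d$ has density at least $c$ on an interval $[0,c]$.

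Under $\theta$, action 2 at state 1 has gap $d$. Under $\theta'$, every stationary distribution gives state 1 mass at least $1/(2S)$, so $J(\theta')\ge J^0+d/(2S)$. Any policy that uses action 1 at state 1 has gain at most $J^0$. The gap of that action under $\theta'$ is therefore at least $d/(2S)$.

Let $N$ count the plays of action 2 at state 1, and let $F=\{N\ge T/(8S)\}$. The relative entropy between the two laws of the trajectory is at most $Cd^2\,\mathbb E_\theta N$. The Bretagnolle–Huber inequality gives
$$\mathbb P_\theta(F)+\mathbb P_{\theta'}(F^c)\ge\tfrac12\exp(-Cd^2\,\mathbb E_\theta N).$$
For large $T$, state 1 is visited at least $T/(4S)$ times with probability at least $1-e^{-cT}$. Hence
$$R_T(\theta)+R_T(\theta')+5\ge\tfrac d2\,\mathbb E_\theta N+c\,dT\exp(-Cd^2\,\mathbb E_\theta N).$$
For $d\ge T^{-1/4}$, the right side is at least $c(\log T)/d$, whatever the value of $\mathbb E_\theta N$. Integrating over $d\in[T^{-1/4},c]$, and using $R_T\ge-2$ elsewhere, gives $\mathrm{BR}_T\ge c\log^2T-C$. ∎

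## 5 CONCLUSIONS

For smooth priors, the Bayesian regret of an average-reward zero-sum stochastic game is polylogarithmic in the horizon, even against an opponent who knows the game. One polynomial-time algorithm achieves this without using the prior, and it keeps the $\tilde O(HS\sqrt{AT})$ guarantee for all priors.

Three limitations remain. The optimal power of $\log T$ is only located between two and seven. The polynomial factor is large, so the new bound is the smaller one only at long, though polynomial, horizons. With fewer than five states, our proof also needs a bound on hitting times.
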